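# The Finite-Blocklength Penalty of High-Dimensional LQR Control Over a Gaussian Link With Bandwidth Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control-oriented link design predicts the linear quadratic regulator (LQR) cost by inserting a finite-blocklength rate into a rate-cost bound. We determine how much of the resulting penalty is unavoidable. The plant has $m$ fully observed and fully actuated states, a white Gaussian disturbance, and a cost on the state only. Each cycle provides $n$ complex Gaussian channel uses under an average power constraint. The signal-to-noise ratio is fixed above the stability threshold, and $m\to\infty$ with $2n/m\to\beta>1$.

For dynamics matrices of bounded norm, we prove that every causal scheme, even with output feedback, loses at least $(1-o(1))\sqrt{U\ln m}$ nats per cycle relative to capacity. Here $U$ is explicit and of order $m$. When the dynamics matrix is a multiple of an orthogonal matrix, a memoryless scheme attains this loss. The quantity $U$ is strictly smaller than the dispersion of digital transmission and of the conventional hybrid digital-analog split. The proofs also give the exact second-order term of the mean-square error of a white Gaussian vector sent over a Gaussian channel with bandwidth expansion.

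## I. Introduction

### A. Background and Motivation

An orbiter that steers a surface probe must deliver each command within one control cycle. Fang *et al.* [1] studied such a "mother-daughter system" and allocated its downlink resources to minimize the LQR cost. Their objective combines the rate-cost bound of Kostina and Hassibi [2] with the normal approximation to the finite-blocklength (FBL) coding rate [3]. It therefore charges each loop for the dispersion of its channel.

This objective is not a lower bound for all schemes, because a probe need not decode packets. For an isotropic plant with as many states as real channel dimensions, linear transmission pays no FBL penalty at all [4]. The simulations of [1], however, have 100 states and about 300 real dimensions per cycle. Linear transmission cannot exploit this extra bandwidth.

We ask whether some other scheme can remove the penalty in this regime, and if not, how small the penalty can be made.

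### B. Related Works

*1) Control over communication links:* The bound of [2], evaluated at the Shannon capacity, holds for every causal scheme. Khina *et al.* [5] treated several channel uses per scalar sample by means of Shannon–Kotel'nikov maps, leaving a gap to that bound. Recent work addresses rate-cost tradeoffs for nonlinear plants [6] and the power that linear codes need to keep the estimation error bounded [7]. These results do not identify an FBL penalty for the optimal cost.

*2) Joint source-channel coding:* The second-order term is known when the criterion is the probability of excess distortion [8], [9]. The LQR cost is an *expected* distortion, for which less is known. Separate source and channel coding approaches the limiting distortion at rate $O(\sqrt{\ln m/m})$ [10], [11].

The closest converse is due to Kochman, Ordentlich and Polyanskiy [12]. They proved a gap of $\Omega(m^{-1/2})$ for a binary source sent over a binary symmetric channel with bandwidth expansion. Their method treats noise fluctuations as different receivers and builds on the broadcast bound of [13]. We borrow the idea of testing one code on nearby channels, but need a different argument to obtain the logarithm and the constant. We know of no earlier converse of order $\sqrt{\ln m/m}$ for the Gaussian problem.

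**Table I. Relative gap to the Shannon limit**

| Work | Setting | Result |
|---|---|---|
| [2] | LQR control | Gap is nonnegative |
| [10], [11] | One block, separate coding | $O(\sqrt{\ln m/m})$ |
| [12] | One binary block, bandwidth expansion | $\Omega(m^{-1/2})$ |
| [1] | LQR control, digital commands | Predicted from the channel dispersion |
| This work | Isotropic LQR control or one Gaussian block, bandwidth expansion | Order $\sqrt{\ln m/m}$, with exact constant |

### C. Main Contributions

All results are asymptotic and use the model of Section II.

1. We prove that every causal scheme loses at least $(1-o(1))\sqrt{U\ln m}$ nats per cycle. The main step shows that, in a nearly optimal scheme, the receiver's uncertainty about the channel input is essentially confined to $m$ dimensions known to the transmitter.
2. For isotropic plants, we attain this loss. A quantization index selects a subspace, and almost all the energy carries the analog residual within it.
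3. We show that the objective of [1], optimized over its error probability, has the correct order of penalty for these plants but a strictly larger constant.
4. We obtain the exact second-order mean-square error for a single Gaussian block.

### D. Organization and Notation

Section II gives the model and Section III the theorems. Section IV compares them with conventional schemes, Section V evaluates the constants, and Section VI concludes. The proofs are in the appendices.

Information is measured in nats. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A divergence $D(\cdot\|\cdot)$ between conditional laws is averaged over the conditioning variables.

## II. System Model

We consider one loop with full actuation and with the sensing and cost weights used in the simulations of [1]:
$$x_{t+1}=Ax_t+u_t+v_t,\qquad l=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|x_t|^2. \tag{1}$$
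The vectors $x_1,v_1,v_2,\dots$ are independent with law $\mathcal N(0,\sigma^2I_m)$.

Each cycle provides $N=2n$ real channel dimensions:
$$y_t=c_t+z_t,\qquad \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|c_t|^2\le N\gamma. \tag{2}$$
The noises $z_t\sim\mathcal N(0,I_N)$ are independent of each other and of the plant noise, and $\gamma$ is the signal-to-noise ratio (SNR).

In a *causal scheme*, the mother chooses $c_t$ from $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$. The daughter chooses $u_t$ from $y_1,\dots,y_t$. Both may use private and shared randomness independent of the noises. Loops on orthogonal bands with allocated powers, as in [1], can thus be treated one at a time.

Throughout, $\sigma>0$, $\gamma>0$ and $a>1$ are fixed, $m\to\infty$, and
$$\frac Nm\to\beta\in(1,\infty),\quad |\det A|=a^m,\quad \|A\|=O(1),\quad \delta:=\frac{a^2}{(1+\gamma)^\beta}<1. \tag{3}$$
The last condition places the link above the stability threshold. We call the plant *isotropic* if $A/a$ is orthogonal.

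The capacity per cycle and the rate-cost function of [1], [2] are
$$C=\frac N2\ln(1+\gamma),\qquad L(R)=\frac{m\sigma^2}{1-a^2e^{-2R/m}}\quad(R>m\ln a). \tag{4}$$
Every causal scheme has $l\ge L(C)$. The objective of [1] is $L(R_\epsilon)$, where
$$R_\epsilon=(1-\epsilon)\big(C-\sqrt{nV}\,Q^{-1}(\epsilon)\big),\qquad V=1-(1+\gamma)^{-2}. \tag{5}$$
Here $\epsilon$ is the packet error probability and $Q$ is the Gaussian tail function.

## III. Limit of the LQR Cost on the Mother-Daughter Downlink

Define
$$\alpha=\frac{\gamma}{1+\gamma},\qquad \lambda=\frac{N\gamma}{m+N\gamma},\qquad U=N\alpha\Big(\lambda-\frac\alpha2\Big)-\frac{m\lambda^2}{2}. \tag{6}$$
For $N>m$ we have $\lambda>\alpha$. The identity $N\alpha-m\lambda=N\gamma(\lambda-\alpha)$ gives the equivalent form
$$U=\frac{(N-m)\alpha^2}{2}+(\lambda-\alpha)^2\Big(N\gamma+\frac m2\Big), \tag{7}$$
so $U=\Theta(m)$.

**Theorem 1:** *Assume (3) and fix $\eta\in(0,1)$. For all sufficiently large $m$, every causal scheme satisfies*
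$$l>L\big(C-(1-\eta)\sqrt{U\ln m}\big).$$

*Proof:* See Appendix A. ∎

The matching scheme quantizes the state and sends the residual in analog form, as hybrid digital-analog codes do [14]. The index has no signal of its own. It is conveyed by the choice of a subspace, a device familiar from noncoherent communication [15].

Put $k=m+1$ and $N'=N-1$. The code consists of centers $o_j\in\mathbb R^m$ and matrices $\Omega_j\in\mathbb R^{N'\times k}$ with orthonormal columns. Appendix B specifies these, the radius $r$ and the energy $\mathcal E$.

> **Algorithm 1: Subspace signaling in one cycle**
>
> *Mother, given the state $x$:*
> 1. Put $s=x/|x|$ and find the first $j$ with $|s-o_j|\le r$. If there is none, send zero in step 3.
> 2. Append a nonnegative coordinate to $(s-o_j)/r$ to form a unit vector $\psi\in\mathbb R^k$.
> 3. Send $\sqrt{\mathcal E}\,\Omega_j\psi$ on $N'$ dimensions.
> 4. Send $m^{-1/4}|x|$ on the remaining dimension.
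>
> *Daughter, given the respective outputs $y$ and $y_0$:*
>
> 5. Find $\hat\jmath$ maximizing $|\Omega_{\hat\jmath}^{\mathsf T}y|$, and put $\hat\psi=\sqrt{\mathcal E}\,\Omega_{\hat\jmath}^{\mathsf T}y/(\mathcal E+k)$.
> 6. Let $\hat s$ be the projection of $o_{\hat\jmath}+r(\hat\psi_1,\dots,\hat\psi_m)$ onto the unit ball.
> 7. Apply $u=-m^{1/4}y_0A\hat s$.

**Theorem 2:** *Assume (3), let the plant be isotropic, and fix $\eta\in(0,1)$. For all sufficiently large $m$, there is a deterministic sequence of codes, one per cycle, for which Algorithm 1 satisfies (2) and*
$$l\le L\big(C-(1+\eta)\sqrt{U\ln m}\big).$$

*Proof:* See Appendix B. ∎

Since $L'(C)\to-2\sigma^2\delta/(1-\delta)^2$, the optimal cost of an isotropic plant is
$$l^*=L(C)+(1+o(1))\frac{2\sigma^2\delta}{(1-\delta)^2}\sqrt{U\ln m}. \tag{8}$$
Algorithm 1 uses neither memory nor output feedback, so these resources cannot improve the second term.

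The same dispersion governs a single transmission.

**Theorem 3:** *Let $X\sim\mathcal N(0,\sigma^2I_m)$ be sent over one block of the channel (2), with $\gamma$ fixed and $N/m\to\beta\in(1,\infty)$. Whether the energy limit $N\gamma$ holds on average or for every codeword, the optimal mean-square error per coordinate is*
$$\sigma^2(1+\gamma)^{-N/m}\Big(1+(2+o(1))\frac{\sqrt{U\ln m}}{m}\Big).$$

*Proof:* See Appendix C. ∎

## IV. Comparisons With Two Conventional Schemes

### A. Digital Commands

The loss in (5) is
$$C-R_\epsilon=\epsilon C+(1-\epsilon)\sqrt{nV}\,Q^{-1}(\epsilon).$$
Its second term is at least $-O(\sqrt m)$. A loss of $O(\sqrt{m\ln m})$ therefore requires $\epsilon=O(\sqrt{\ln m/m})$, and hence $Q^{-1}(\epsilon)\ge(1-o(1))\sqrt{\ln m}$. The choice $\epsilon=m^{-1/2}$ attains this, so
$$\sup_\epsilon R_\epsilon=C-(1+o(1))\sqrt{nV\ln m}. \tag{9}$$
For isotropic plants, the objective of [1] can thus be improved by replacing $nV$ with $U$ in (9), and no further at this order.

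### B. The Conventional Hybrid Split

A conventional hybrid code sends the residual on $m$ fixed dimensions and the index on the other $N-m$, all at SNR $\gamma$. The dispersion of its digital part is $(1-m/N)nV$.

Put $f(x)=x^2/2+x/(1+\gamma)$. Direct calculation gives $nV=Nf(\alpha)$ and $U=Nf(\alpha)-mf(\lambda)$. Since $\lambda>\alpha$,
$$U<\Big(1-\frac mN\Big)nV<nV. \tag{10}$$
With a fixed split, moving a constant fraction of the energy to the analog part reduces capacity. Choosing the subspace by the index avoids that loss.

## V. Numerical Results and Discussion

Table II evaluates (10) for $m=100$ and $n=150$. This block length corresponds to the 15 kHz band and 10 ms window in [1].

**Table II. Dispersions in squared nats**

| $\gamma$ | Digital | Hybrid split | $U$ | $\sqrt{U/(nV)}$ |
|---|---|---|---|---|
| 0.25 | 54.0 | 36.0 | 10.5 | 0.44 |
| 1 | 112.5 | 75.0 | 46.9 | 0.65 |
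| 4 | 144.0 | 96.0 | 82.9 | 0.76 |

The last column is the fraction of the digital penalty that is asymptotically unavoidable when $\beta=3$. It tends to $0$ at low SNR and to $\sqrt{1-1/\beta}$ at high SNR.

These entries are leading constants and do not guarantee performance at $m=100$. The construction neglects $O(\sqrt m)$ terms and uses exponentially large codebooks. For nonisotropic plants we prove only the lower bound, and we do not treat $N<m$.

## VI. Conclusions

In the high-dimensional model (1)–(3), no causal scheme avoids an FBL penalty of order $\sqrt{m\ln m}$. For isotropic plants, its exact coefficient is given by the dispersion $U$, which depends on the state dimension as well as on the link. Subspace signaling attains it.

## Appendix A: Proof of Theorem 1

We prove a structural lemma, deduce a bound for one cycle, and then pass to the closed loop.

### 1. The posterior of the input has essentially rank $m$

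Gaussian conditionals of constant variance in both directions force a jointly Gaussian law [16]. The following lemma is an approximate, high-dimensional relative of that fact.

**Lemma 1:** *For each $m$, let $X\in\mathbb R^m$, $c\in\mathbb R^N$ and a symmetric matrix $\Gamma$ be functions of a random vector $M$. Let $Y=c+\Gamma Z$, where $Z$ is standard Gaussian and independent of $M$, and let $\hat x=\hat x(Y)$. Suppose that $|X|,|c|,|\hat x|=O(\sqrt m)$ and $\|\Gamma-I\|=o(1)$ uniformly, and that*
$$D\big(P_{X|Y}\|\mathcal N(\hat x,I)\big)+I(M;Y|X)=o(m). \tag{11}$$
*Put $\Sigma=\operatorname{Cov}(c\mid Y)$. Then some rank-$m$ orthogonal projection $\Pi=\Pi(M)$ satisfies $\mathbb E\operatorname{tr}[(I-\Pi)\Sigma]=o(m)$.*

*Proof:* Fix $\rho\in(1/2,1)$, and put $\bar\rho=\sqrt{1-\rho^2}$ and $\kappa=(1-\rho)/\bar\rho$. Thus $1-\rho=2\kappa^2/(1+\kappa^2)$. We let $m\to\infty$ first and $\rho\to1$ afterward. Constants in $O(\cdot)$ do not depend on $\rho$. The symbol $\xi$ denotes a fresh standard Gaussian vector.

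We use three facts.

**(F1)** If $\varphi$ is measurable with respect to $\mathcal G$, the Donsker–Varadhan inequality gives
$$\mathbb E\langle\zeta,\varphi\rangle-\tfrac12\mathbb E|\varphi|^2\le D\big(P_{\zeta|\mathcal G}\|\mathcal N(0,I)\big).$$

**(F2)** If $\mathbb E|\zeta|^2=\mathbb E|\zeta-b|^2$ for a random vector $b$, then $\varphi=b/2$ makes the left side of (F1) equal to $\mathbb E|b|^2/8$.

**(F3)** Let $G$ be standard Gaussian and $G'=\rho G+\bar\rho\xi$. Obtain $\zeta,\zeta'$ from $G,G'$ by independent uses of one random map. Put $v=\operatorname{tr}\operatorname{Cov}\zeta$ and $v_1=\|\mathbb E\zeta G^{\mathsf T}\|_F^2\le v$. The Hermite expansion of $\mathbb E[\zeta|G]$ gives $\operatorname{tr}\operatorname{Cov}(\zeta,\zeta')\le\rho v_1+\rho^2(v-v_1)$. Hence
$$\tfrac18\mathbb E|\zeta'-\zeta|^2\ge\frac{\kappa^2}{2(1+\kappa^2)}\big[v+\rho(v-v_1)\big].$$

Write
$$W=X-\hat x,\quad \hat c=\mathbb E[c|Y],\quad e=c-\hat c,\quad w=\mathbb E|e|^2,\quad w'=\mathbb E\big|\hat x-\mathbb E[\hat x|M]\big|^2.$$
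Both $w$ and $w'$ are $O(m)$.

*Step 1: Resampling the source.* Talagrand's inequality [17] states that the squared quadratic Wasserstein distance to $\mathcal N(0,I)$ is at most twice the divergence from it. Apply it conditionally on $Y$. By (11), there is a standard Gaussian $G$, independent of $Y$, with $\mathbb E|W-G|^2=o(m)$. We take $G$ conditionally independent of $M$ given $(X,Y)$.

Put $J=\mathbb E[eG^{\mathsf T}|Y]$. The conditional covariance of $e-JG$ is $\Sigma-JJ^{\mathsf T}$, so $JJ^{\mathsf T}\preceq\Sigma$.

Let $G'=\rho G+\bar\rho\xi$. Draw $M'$ from $(Y,G')$ using the conditional law of $M$ given $(Y,G)$, and let $X',c'$ be the corresponding functions of $M'$. Then $(M',Y)$ has the law of $(M,Y)$. Facts (F1) and (F2), with $\zeta=Y-c$, $b=c'-c$ and $\mathcal G=\sigma(M,M')$, give
$$\tfrac18\mathbb E|c'-c|^2\le I(M';Y|M)+o(m). \tag{12}$$

Given $(X',Y)$, the vector $M'$ is independent of $M$. Thus $I(M';Y|M,X')\le I(M';Y|X')=o(m)$, and
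$$I(M';Y|M)=h(X'|M)-h(X'|M,Y)+o(m).$$
Since $\mathbb E|W|^2=m+o(m)$, (11) gives $h(X|Y)=\frac m2\ln(2\pi \mathrm e)+o(m)$. Data processing along $M\to G\to G'\to X'$, given $Y$, yields
$$h(X'|M,Y)\ge h(X|Y)-I(G;G')=\tfrac m2\ln(2\pi \mathrm e\bar\rho^2)+o(m).$$

On the other hand, $X'=\rho X+(1-\rho)\hat x+\bar\rho\xi$ up to an error of mean square $o(m)$. The Gaussian bound on entropy gives
$$h(X'|M)\le\tfrac m2\ln\big(2\pi \mathrm e[\bar\rho^2+(1-\rho)^2w'/m]\big)+o(m).$$
Therefore $I(M';Y|M)\le\kappa^2w'/2+o(m)$. Combining (12) with (F3), applied given $Y$, we obtain
$$w+\rho\big(w-\mathbb E\|J\|_F^2\big)\le(1+\kappa^2)w'+o(m). \tag{13}$$

*Step 2: Resampling the noise.* Let $Z'=\rho Z+\bar\rho\xi$, $Y'=c+\Gamma Z'$ and $\hat x'=\hat x(Y')$. Given $Y$, observing $Y'$ is equivalent to observing
$$\nu=\frac{Y'-\rho Y-(1-\rho)\hat c}{\bar\rho}=\kappa e+\Gamma\xi.$$
Put $\tilde w=\kappa^{-2}\mathbb E\ln\det(I+\kappa^2\Sigma)\le w$. Then
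$$I(M;Y'|Y)\le \mathbb E\,D\big(\mathcal N(\kappa e,\Gamma^2)\|\mathcal N(0,I+\kappa^2\Sigma)\big)=\tfrac12\kappa^2\tilde w+o(m).$$
By (F1) and (11), every square-integrable function $\varphi$ of $(Y,Y')$ satisfies
$$\Phi(\varphi):=\mathbb E\langle W,\varphi\rangle-\tfrac12\mathbb E|\varphi|^2\le\tfrac12\kappa^2\tilde w+o(m). \tag{14}$$

Take $\varphi_1=(\hat x'-\hat x)/2$ and put $\Lambda=\mathbb E[\hat xZ^{\mathsf T}|M]\in\mathbb R^{m\times N}$. Facts (F2) and (F3), the latter applied given $M$, yield
$$w'+\rho\big(w'-\mathbb E\|\Lambda\|_F^2\big)\le(1+\kappa^2)\tilde w+o(m). \tag{15}$$
Inequalities (13) and (15) imply $|w-w'|=O(\kappa^2m)$. Adding them shows that the three nonnegative quantities
$$w-\tilde w,\qquad w-\mathbb E\|J\|_F^2,\qquad w'-\mathbb E\|\Lambda\|_F^2\quad\text{are }O(\kappa^2m). \tag{16}$$

*Step 3: Matching the two linear parts.* Let $\Psi=(I+\kappa^2\Sigma)^{-1}$. The inequality $x^2/(1+x)\le2(x-\ln(1+x))$ for $x\ge0$ gives
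$$\mathbb E\operatorname{tr}[(I-\Psi)\Sigma]\le2(w-\tilde w)=O(\kappa^2m). \tag{17}$$

Take $\varphi_2=\kappa J^{\mathsf T}\Psi\nu$. Since $JJ^{\mathsf T}\preceq\Sigma$, we have $\|\kappa J^{\mathsf T}\Psi\|\le1/2$. Replacing $W$ by $G$ and $\Gamma$ by $I$ therefore changes $\Phi(\varphi_2)$ by $o(m)$. With (16) and (17), this gives
$$\Phi(\varphi_2)=\tfrac12\kappa^2\,\mathbb E\operatorname{tr}(J^{\mathsf T}\Psi J)+o(m)\ge\tfrac12\kappa^2w-O(\kappa^4m).$$
The same lower bound holds for $\Phi(\varphi_1)$ by (F2) and (F3). Now apply (14) to the left side of
$$\Phi\Big(\frac{\varphi_1+\varphi_2}2\Big)=\frac{\Phi(\varphi_1)+\Phi(\varphi_2)}2+\tfrac18\mathbb E|\varphi_1-\varphi_2|^2.$$
It follows that $\mathbb E|\varphi_1-\varphi_2|^2=O(\kappa^4m)$.

By orthogonality of Hermite degrees, (F2), (14) and (16),
$$\mathbb E\big|\hat x'-\hat x-\Lambda(Z'-Z)\big|^2=8\Phi(\varphi_1)-\frac{4\kappa^2}{1+\kappa^2}\mathbb E\|\Lambda\|_F^2=O(\kappa^4m).$$
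Hence $\varphi_2-\Lambda(Z'-Z)/2$ has mean square $O(\kappa^4m)$. Given $(M,Z)$, this vector is affine in $\xi$. Its coefficient matrix must then satisfy
$$\mathbb E\big\|\kappa J^{\mathsf T}\Psi\Gamma-\tfrac12\bar\rho\Lambda\big\|_F^2=O(\kappa^4m).$$

Let $\Pi(M)$ project onto an $m$-dimensional space containing the rows of $\Lambda$. Multiplying on the right by $I-\Pi$ gives $\mathbb E\|J^{\mathsf T}\Psi\Gamma(I-\Pi)\|_F^2=O(\kappa^2m)$. We may drop $\Gamma$ because $\|\Gamma-I\|=o(1)$. We may drop $\Psi$ because $\mathbb E\|J^{\mathsf T}(I-\Psi)\|_F^2$ is bounded by (17). Consequently,
$$\mathbb E\operatorname{tr}[(I-\Pi)\Sigma]\le\mathbb E\|J^{\mathsf T}(I-\Pi)\|_F^2+w-\mathbb E\|J\|_F^2=O(\kappa^2m).$$
The projection does not depend on $\rho$, so letting $\rho\to1$ proves the lemma. ∎

### 2. The loss in one cycle

Let $M=(X,c)$ be a random vector in $\mathbb R^m\times\mathbb R^N$. Let $Y=c+Z$ with $Z$ independent standard Gaussian, and let $\hat x=\hat x(Y)$. With $q=\mathcal N(0,(1+\gamma)I_N)$, define
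$$K_s=D\big(P_{X|Y}\|\mathcal N(\hat x,I)\big),\qquad K_c=D(P_Y\|q),\qquad K_e=I(c;Y|X).$$

**Lemma 2:** *If $\mathbb E|X|^2=O(m)$ and $\Delta:=K_s+K_c+K_e=O(\sqrt{m\ln m})$, then $K_c\ge(1-o(1))\sqrt{U\ln m}$.*

*Proof:* Since $K_s$ is finite, $X$ has a density $p$. Let $P$ be the law of $(M,Y)$. Define $\bar P$ by drawing $Y\sim q$, then $X\sim\mathcal N(\hat x,I)$, then $c\sim P_{c|X}$. The chain rule gives $D(P\|\bar P)=\Delta$, and
$$F:=\ln\frac{dP}{d\bar P}=\ln p(X)+C+\frac m2\ln2\pi+\frac{|X-\hat x|^2}2+\frac{|Y|^2}{2(1+\gamma)}-\frac{|Y-c|^2}2. \tag{18}$$

*Step 1: Truncation.* The event $\big||Y|^2-N(1+\gamma)\big|>m^{7/8}/2$ has $q$-probability $\exp(-\Omega(m^{3/4}))$. By data processing, its $P$-probability is $O((K_c+1)m^{-3/4})=o(1)$. Given any $c$ with $\big||c|^2-N\gamma\big|>m^{7/8}$, the same event has probability $1-o(1)$ by Chebyshev's inequality. Hence, for a constant $B$, the event
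$$\mathcal A=\big\{|X|\le B\sqrt m,\ \big||c|^2-N\gamma\big|\le m^{7/8}\big\}$$
has probability at least $1-O(B^{-2})-o(1)$.

Conditioning on $\mathcal A$ leaves the channel unchanged. It turns a divergence $D$ from a fixed law into at most $(D+\ln2)/P(\mathcal A)$. This applies to $K_c$ and to $D(P\|\bar P)$. Updating $P_{c|X}$ in $\bar P$ can only reduce the latter, and so can projecting $\hat x$ onto the ball of radius $B\sqrt m$.

Since $B$ may be taken arbitrarily large, it suffices to prove the lemma when $\mathcal A$ holds surely and $|\hat x|\le B\sqrt m$.

*Step 2: Nearby channels.* Consider bounded measurable maps $\theta=(\mu,H)$ from values of $M$ to vectors and symmetric matrices. They form a Banach space with norm
$$\|\theta\|_*=\sup_M\max\Big\{\big(|\mu|^2+2\|H\|_F^2\big)^{1/2},\ m^{1/4}\|H\|\Big\}.$$
Let $P_\theta$ keep the law of $M$ and use the channel
$$Y=\tilde c+\Gamma Z,\qquad \tilde c=c+\mu,\quad\Gamma=I+H.$$
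Fix $\tau\in(0,1)$, put $g=\sqrt{(1-\tau)\ln m}$, and suppose $\|\theta\|_*\le g$. We claim that $D(P_\theta\|\bar P)=o(m)$.

Under $P_\theta$, the log-likelihood ratio is
$$\iota=\ln\frac{dP_\theta}{dP}=\tfrac12|\mu+\Gamma Z|^2-\tfrac12|Z|^2-\ln\det\Gamma.$$
Given $M$, its mean is at most $(1+o(1))g^2/2$ and its variance is at most $(1+o(1))g^2$. Thus the event $\mathcal B=\{\iota>(\frac12-\frac\tau4)\ln m\}$ has conditional probability $o(1)$, uniformly in $M$.

Since $\mathbb E_P\exp(-F)\le1$, we have $\mathbb E_PF^+\le\Delta+1$. Therefore
$$\mathbb E_\theta[F^+1_{\mathcal B^c}]\le m^{1/2-\tau/4}(\Delta+1)=o(m).$$
By (18), $\ln p(X)\le F+|Y-c|^2/2$. Taking expectations under $P$ gives $\mathbb E(\ln p(X))^+=O(m)$. Under $P_\theta$, (18) also gives $F\le(\ln p(X))^++O(m+|Z|^2)$. The uniform bound on the probability of $\mathcal B$ now yields $\mathbb E_\theta[F^+1_{\mathcal B}]=o(m)$.

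Hence $D(P_\theta\|\bar P)=\mathbb E_\theta(\iota+F)=o(m)$. By the chain rule, (11) holds under $P_\theta$. So Lemma 1 applies with input $\tilde c$ and supplies a projection $\Pi$.

*Step 3: A direction of descent.* All expectations in this step are under $P_\theta$. Define $\hat c,e,w,\Sigma$ as in Lemma 1 for the input $\tilde c$. Differentiating the posterior mean gives
$$\nabla\hat c(Y)=-\mathbb E\big[e(\Gamma^{-1}Z)^{\mathsf T}\mid Y\big].$$
Since $\Gamma Z=Y-\tilde c$ and $\|\Gamma^{-1}-\Gamma\|=o(1)$, this matrix differs from $\Sigma$ by $o(m)$ in expected nuclear norm. Gaussian integration by parts and Lemma 1 give
$$\mathbb E\langle\hat c,(I-\Pi)Z\rangle=\mathbb E\operatorname{tr}[(I-\Pi)\nabla\hat c\,\Gamma]=o(m).$$
Also, $\mathbb E\langle\hat c,Y-\tilde c\rangle=\mathbb E|\tilde c|^2-\mathbb E|\hat c|^2=w$, and $|\tilde c|^2=N\gamma+o(m)$ uniformly. Thus, up to $o(m)$,
$$\mathbb E\langle\hat c,\tilde c\rangle=N\gamma-w,\qquad \mathbb E\langle\hat c,Z\rangle=\mathbb E\langle\hat c,\Pi Z\rangle=w. \tag{19}$$

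The random vectors $\tilde c$ and $\Pi Z$ are orthogonal in $L^2$. Bessel's inequality for $\hat c-\tilde c$ gives $w\ge w^2/(N\gamma)+w^2/m-o(m)$, and hence
$$w\le m\lambda+o(m). \tag{20}$$

Let $K(\theta)$ be the divergence of the output law of $P_\theta$ from $q$. Consider the direction
$$\dot\theta=(\dot\mu,\dot H),\qquad \dot\mu=-(\lambda-\alpha)\tilde c,\qquad \dot H=\tfrac12(\alpha I-\lambda\Pi).$$
By (7), $\|\dot\theta\|_*=(1+o(1))\sqrt U$.

The output density is a Gaussian mixture with bounded means and covariances near $I$, so we may differentiate $K$ under the integral. Its score is $-\mathbb E[\Gamma^{-1}Z|Y]$, which equals $\hat c-Y$ up to mean square $o(m)$. The directional derivative is therefore
$$\dot K=\mathbb E\langle\hat c-\alpha Y,\ \dot\mu+\dot HZ\rangle+o(m).$$
Substituting (19) and then using (20),
$$\begin{aligned}-\dot K&=\Big(\lambda-\frac\alpha2\Big)(N\alpha-w)+\frac\lambda2(w-m\alpha)+o(m)\\&=U+\frac{\lambda-\alpha}{2}(m\lambda-w)+o(m)\ \ge\ U-o(m).\end{aligned} \tag{21}$$

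*Step 4: Choosing the channel.* The function $K$ is nonnegative and lower semicontinuous on the closed ball $\|\theta\|_*\le g$, and $K(0)=K_c$. For any $\varsigma>0$, Ekeland's variational principle [18] provides a point $\theta$ such that
$$K(\theta)+\varsigma\|\theta\|_*\le K(0),\qquad K(\theta')\ge K(\theta)-\varsigma\|\theta'-\theta\|_*$$
for all $\theta'$ in the ball.

Take $\varsigma=(K_c+1)/g$. Then $\theta$ is interior, so $-\dot K\le\varsigma\|\dot\theta\|_*$. Comparison with (21) gives $K_c+1\ge(1-o(1))g\sqrt U$. Letting $\tau\to0$ completes the proof. ∎

### 3. The closed loop

Put $R=C-(1-\eta)\sqrt{U\ln m}$, and suppose that some scheme has $l\le L(R)$ for infinitely many $m$. Define $d=L(R)/m-\sigma^2$ and $\omega=\sigma^2/(d+\sigma^2)$. Both have positive finite limits, and
$$R=m\ln a+\tfrac m2\ln(1+\sigma^2/d).$$

Let $\mathcal Y_t$ contain $y_1,\dots,y_t$ and all randomness available to the daughter. Conditionally on $\mathcal Y_{t-1}$, cycle $t$ is an instance of Part 2 with
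$$X=Ax_t/\sqrt d,\qquad \hat x=-u_t/\sqrt d.$$
Write $K_{s,t},K_{c,t},K_{e,t}$ for its three divergences, averaged over the past. Put $h_t=h(Ax_t+u_t|\mathcal Y_t)$, $h^\circ=\frac m2\ln(2\pi \mathrm ed)$ and $I_t=I(x_t;y_t|\mathcal Y_{t-1})$. The definitions give
$$I_t=C+\frac{\mathbb E|c_t|^2-N\gamma}{2(1+\gamma)}-K_{c,t}-K_{e,t}, \tag{22}$$
$$h^\circ-h_t=K_{s,t}-\frac{\mathbb E|Ax_t+u_t|^2-md}{2d}. \tag{23}$$

As in [2], we apply the entropy power inequality to $x_t=(Ax_{t-1}+u_{t-1})+v_{t-1}$, given the past. We then bound the convex function $x\mapsto\frac m2\ln(\mathrm e^{2x/m}+2\pi \mathrm e\sigma^2)$ below by its tangent at $h^\circ$. For $t\ge2$ this yields
$$I_t=m\ln a+h(x_t|\mathcal Y_{t-1})-h_t\ge R+(1-\omega)(h_{t-1}-h^\circ)-(h_t-h^\circ).$$

Sum over $t$. The boundary term is $(1-\omega)(h_1-h_T)$, where $h_1$ is finite and $h_T\le O(\ln T)$ for fixed $m$. The upper time average of $\mathbb E|Ax_t+u_t|^2$ is $l-m\sigma^2\le md$. With (2), (22) and (23), we obtain
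$$\limsup_{T\to\infty}\frac1T\sum_{t=2}^T\big(\omega K_{s,t}+K_{c,t}+K_{e,t}\big)\le C-R. \tag{24}$$

Take $T$ large, and choose a uniform cycle $t\in\{2,\dots,T\}$ together with a random past. By Markov's inequality, the conditional instance satisfies
$$K_c\le(1+\eta)(C-R+1)$$
with probability at least $\eta/(1+\eta)>\eta/2$. With constants depending on $\eta$, each of the bounds $\Delta=O(\sqrt{m\ln m})$ and $\mathbb E|X|^2=O(m)$ fails with probability less than $\eta/4$.

Some instance therefore satisfies all three bounds. It has $K_c\le(1-\eta^2+o(1))\sqrt{U\ln m}$, which contradicts Lemma 2. ∎

## Appendix B: Proof of Theorem 2

### 1. The code for the direction

Let $\mathcal E=N\gamma-O(\sqrt m)$, and define
$$i(s_1,s_2)=\frac{N'}2\ln\frac{s_1+s_2}{N'}-\frac k2\ln\frac{s_1}k-\frac{N'-k}2\ln\frac{s_2}{N'-k}.$$
Put
$$i_0=i(\mathcal E+k,N'-k)=C-\tfrac m2\ln(1+\mathcal E/k)+O(\sqrt m).$$
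Choose $r$ by
$$-m\ln r=i_0-(1+\eta/2)\sqrt{U\ln m}. \tag{25}$$
Then $r^2\to(1+\beta\gamma)/(1+\gamma)^\beta<1$.

Draw $\lceil m^2r^{-m}\rceil$ centers uniformly from the sphere of radius $\sqrt{1-r^2}$. Draw the matrices $\Omega_j$ from the rotation-invariant law. All draws are independent.

Fix a unit vector $s$. A center is within distance $r$ of $s$ exactly when its direction lies in a cap of angular radius $\arcsin r$. The area of this cap is at least that of its base, so its probability is at least $r^{m-1}/(2m)$. Step 1 of Algorithm 1 thus fails with probability at most $\exp(-m/2)$.

Suppose that step 1 selects $j$, and put $S_1=|\Omega_j^{\mathsf T}y|^2$ and $S_2=|y|^2-S_1$. These variables are independent. The first is noncentral chi-square with mean $\mathcal E+k$ and variance $4\mathcal E+2k$. The second is chi-square with $N'-k$ degrees of freedom.

At their means, the partial derivatives of $i$ are $(\lambda-\alpha)/2+o(1)$ and $-\alpha/2+o(1)$. By (7), the linear term in the expansion of $i(S_1,S_2)$ has variance $U'=(1+o(1))U$.

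After a rotation that spreads the signal equally over $k$ coordinates, this term is a sum of $N'$ independent centered variables with bounded third absolute moments. By the Berry–Esseen theorem, it is below $-\sqrt{U'\ln m}$ with probability $O(m^{-1/2})$. By Chebyshev's inequality, both $S_1$ and $S_2$ are within $m^{3/4}$ of their means except with probability $O(m^{-1/2})$. The Taylor remainder is then $O(\sqrt m)$. Thus, with probability $1-O(m^{-1/2})$,
$$i(S_1,S_2)\ge i_0-(1+o(1))\sqrt{U\ln m},\qquad \frac{S_1}k>\frac{S_2}{N'-k}. \tag{26}$$

By [19, Lemma 2.2], a uniformly random $k$-dimensional subspace captures at least a fraction $\chi>k/N'$ of a fixed vector's energy with probability at most
$$\Big(\frac{\chi N'}k\Big)^{k/2}\Big(\frac{(1-\chi)N'}{N'-k}\Big)^{(N'-k)/2}.$$
For $\chi=S_1/(S_1+S_2)$, this equals $\exp(-i(S_1,S_2))$. The other subspaces are independent of $y$ and $\Omega_j$. A union bound using (25) and (26) therefore gives $\Pr(\hat\jmath\ne j)=O(m^{-1/2})$.

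With the true index, the estimate of $\psi$ has mean-square error $k/(\mathcal E+k)$. In every case $|s-\hat s|\le2$. Averaging over the code and the noise, uniformly in $s$,
$$\mathbb E|s-\hat s|^2\le d_0:=\frac{r^2}{1+\mathcal E/k}+O(m^{-1/2}).$$
By (25),
$$-\tfrac m2\ln d_0=C-(1+\eta/2)\sqrt{U\ln m}+O(\sqrt m). \tag{27}$$

### 2. Cost and power

Take $B_0=2\sigma^2/(1-\delta)$ and $\mathcal E=N\gamma-B_0\sqrt m$. Once the earlier codes are fixed, so is the law of $x_t$. By averaging, some deterministic code for cycle $t$ satisfies
$$\mathbb E\big[|x_t|^2|s-\hat s|^2\big]\le d_0\,\mathbb E|x_t|^2.$$

The daughter's estimate of $x_t$ is $(|x_t|+m^{1/4}z_0)\hat s$, where $z_0$ is an independent standard Gaussian and $|\hat s|\le1$. Since $A/a$ is orthogonal,
$$\mathbb E|x_{t+1}|^2\le a^2d_0\,\mathbb E|x_t|^2+a^2\sqrt m+m\sigma^2.$$
We have $a^2d_0\to\delta<1$. For large $m$, induction gives
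$$\sup_t\mathbb E|x_t|^2\le\frac{m\sigma^2+a^2\sqrt m}{1-a^2d_0}\le B_0m. \tag{28}$$

The norm symbol thus uses expected energy at most $B_0\sqrt m$, so (2) holds. Near $C$, the slope of $L$ tends to a negative constant. By (27), the middle expression in (28) is therefore at most $L(C-(1+\eta)\sqrt{U\ln m})$ for large $m$. ∎

## Appendix C: Proof of Theorem 3

For the lower bound, fix $\eta\in(0,1)$ and put $R=C-(1-\eta)\sqrt{U\ln m}$. Suppose that, for infinitely many $m$, a code has average energy at most $N\gamma$ and error per coordinate at most $d=\sigma^2\exp(-2R/m)$. Scale the source and its estimate by $d^{-1/2}$. As in (22) and (23),
$$R+K_s\le I(X;Y)\le C-K_c-K_e.$$
Thus $K_s+K_c+K_e\le(1-\eta)\sqrt{U\ln m}$, which contradicts Lemma 2.

For the upper bound, use the direction code of Appendix B with $\mathcal E=N\gamma$, omit the norm symbol, and output $\sigma\sqrt m\,\hat s$. Every codeword meets the energy limit. Since $\mathbb E(|X|-\sigma\sqrt m)^2\le2\sigma^2$, some deterministic code has root-mean-square error at most $\sigma\sqrt{md_0}+\sqrt2\,\sigma$. Its error per coordinate is at most $\sigma^2d_0+O(m^{-1/2})$. Equation (27), with $\eta\to0$, completes the proof. ∎
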